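# Design-Consistent Bayesian Inference of Sample Complier Average Causal Effects Requires an Essentially Saturated Outcome Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based Bayesian inference about the sample complier average causal effect uses a model only to impute missing values. With full compliance, simple imputation models give consistent estimates even when they are false. We ask whether any simple model can do so under non-compliance, and show that none can. We consider effects on a bounded outcome scale, under complete randomization and Mahalanobis distance based rerandomization. The prior is arbitrary, provided that it allows a small group of compliers whose control outcomes resemble those of never-takers. If the posterior mean is consistent for every population, then the closure of the model's complier outcome distributions must contain an explicit family. This family has dimension at least $K-2$ for an outcome with $K$ values, and infinite dimension for a continuous outcome. A model that misses one member of the family has an asymptotic error that stays bounded away from zero as compliers become rare. We apply the result to the Gaussian latent index model.

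## 1 Introduction

When some units in an experiment do not take their assigned treatment, a natural target is the average effect among the compliers in the experiment, the sample complier average causal effect (sample CACE). Zhong, Johansson and Zhang (2023) compare the Wald estimator, regression adjustment and a Bayesian method for this target. In their simulations the Bayesian method is the most accurate, especially when compliers are rare. They treat their Gaussian model as an imputation device and do not assume that it is true.

With full compliance, such use of a false model can be justified by randomization alone. Imputation from linear and other canonical generalized linear models is consistent under misspecification (Lin, 2013; Guo and Basse, 2023). It is natural to look for the counterpart under non-compliance: a low-dimensional model for compliance types and potential outcomes whose posterior mean of the sample CACE is consistent for every population.

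Earlier work examines particular models. Imbens and Rubin (1997a) introduced the Bayesian mixture approach. Cheng et al. (2009) developed a nonparametric alternative because parametric mixtures are sensitive to misspecification, and Feller et al. (2016) found finite sample pathologies even in correctly specified normal mixtures. The closest work is Kline and Walters (2019). They show that, without covariates, many parametric two-step estimators equal the Wald estimator. For binary outcomes they obtain the same equality for maximum likelihood at interior solutions, and they explain why it generally fails in over-identified models. These results leave open whether a well chosen low-dimensional likelihood could work for richer outcomes.

In this paper we show that it cannot. To our knowledge, this is the first lower bound on the size of a model that is robust in this sense. It requires no smoothness, compactness or identifiability of the model, and it does not assume that the posterior converges. The obstruction comes from the nonnegativity of complier densities, a constraint emphasized by Imbens and Rubin (1997b).

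Section 2 defines the estimand and Section 3 the designs. Section 4 states the results, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2 Sample Complier Average Causal Effect

Unit $i=1,\dots,n$ has covariates $x_i$, assignment $Z_i\in\{0,1\}$, binary potential treatments $W_i(0)\le W_i(1)$ and real potential outcomes $Y_i(0),Y_i(1)$. We observe
$$O_i=(x_i,Z_i,W_i,Y_i),\qquad W_i=W_i(Z_i),\quad Y_i=Y_i(W_i).$$
This notation includes monotonicity and the exclusion restriction. The complier indicator is $I_i=W_i(1)-W_i(0)$.

Effects are measured through a bounded Lipschitz function $\psi$:
$$\tau^{samp}=\frac{\sum_i I_i\{\psi(Y_i(1))-\psi(Y_i(0))\}}{\sum_i I_i},$$
with $0/0=0$. For an outcome on a bounded scale, $\psi$ is the identity on that scale. For an unbounded outcome, $\psi$ can be winsorization at any level.

## 3 Complete Randomization and Rerandomization

Complete randomization (CRE) assigns a uniformly chosen set of $n_1$ units to treatment and the other $n_0$ to control. Rerandomization (ReM; Morgan and Rubin, 2012) conditions CRE on
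$$M=\frac{n_1n_0}{n}(\bar x_1-\bar x_0)^\top S_{xx}^{-1}(\bar x_1-\bar x_0)\le a,$$
where $\bar x_z$ is the covariate mean in arm $z$ and $S_{xx}$ is the covariance matrix of the covariates. We use CRE if $S_{xx}$ is singular or no assignment is acceptable.

Fix $a\in(0,\infty]$, so that CRE is the case $a=\infty$. Also fix a limiting treated fraction $\pi\in(0,1)$ and a covariate distribution $\omega$ with bounded support and nonsingular covariance. All results also hold for CRE without covariates.

## 4 Bayesian Inference about Sample CACE

### 4.1 General Framework

A *unit law* $\theta$ is a conditional distribution of $(W(0),W(1),Y(0),Y(1))$ given $x$, with $W(0)\le W(1)$. Let $P_\theta$ be the resulting law of $O$ when $x\sim\omega$ and $Z$ is an independent Bernoulli($\pi$) variable.

A *model* is a family of unit laws with a prior $\Pi$. We assume that its observed-data likelihoods $p_\theta(w,y\mid x,z)$ are densities with respect to a common measure. Units are independent given $\theta$. Let $\widehat\tau$ be the posterior mean of $\tau^{samp}$. Both designs are ignorable, so $\widehat\tau$ is the same function of the data under either.

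To evaluate $\widehat\tau$, draw the units independently from $\omega$ and a unit law $\theta^*$, which need not belong to the model. Assign treatment by the design, and define
$$\mathrm{Err}(\theta^*)=\limsup_{n\to\infty}\ \max_{|n_1-\pi n|\le\sqrt n}E\,|\widehat\tau-\tau^{samp}|.$$
The model is *design-consistent* if $\mathrm{Err}(\theta^*)=0$ for every $\theta^*$ that has an observed-data density and a positive complier fraction. The Wald estimator is consistent at every such $\theta^*$.

Sampling here only serves to generate finite populations. If $\mathrm{Err}(\theta^*)>0$, then by averaging $\widehat\tau$ is inconsistent along some fixed sequence of populations, with only the assignment random.

We say that $\theta^*$ is *supported* if $\Pi\{\theta:\mathrm{KL}(P_{\theta^*}\|P_\theta)<\eta\}>0$ for all $\eta>0$. As in the theory of Schwartz (1965), this gives consistency.

**Proposition 1.** *If $\theta^*$ is supported and has a positive complier fraction, then $\mathrm{Err}(\theta^*)=0$.*

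The question is whether a model can be design-consistent while supporting only a few laws.

### 4.2 What Design Consistency Requires

We assume only that the model can represent rare compliers who are not selected on their outcomes.

**Condition 1.** *There are distributions $F_0$ and $F_1$, with $\psi$ not almost surely constant under $F_0$, such that the following law is supported for arbitrarily small $\epsilon>0$. Independently of $x$, a unit is a complier with probability $\epsilon$ and a never-taker otherwise. For both types and all $x$, $Y(0)\sim F_0$ and $Y(1)\sim F_1$.*

Let $u=\psi-\int\psi\,dF_0$. For a bounded probability density $h$ with respect to $F_0$ and $t\in\mathbb R$, define
$$T_th=(h+tu-\kappa_t)_+,$$
where $\kappa_t$ is the unique constant that makes $T_th$ a probability density. Let
$$\mathcal H=\{T_{t_m}\cdots T_{t_1}1:\ m\ge1,\ t_1,\dots,t_m\in\mathbb R\}.$$

For $g\in\mathcal H$ and small $\epsilon$, let $\theta_{\epsilon,g}$ be the law in Condition 1 with the distributions of $Y(0)$ changed. With respect to $F_0$, their densities are
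$$g\ \text{ for compliers},\qquad \frac{1-\pi\epsilon-(1-\pi)\epsilon g}{1-\epsilon}\ \text{ for never-takers}.$$

For a covariate set $A$ with $\omega(A)>0$, consider the distributions of $Y(0)$ given $I=1$ and $x\in A$ that occur in the model. Let $\mathcal F_A$ be their weak closure.

**Theorem 1.** *Assume Condition 1, and suppose that $hF_0\notin\mathcal F_A$ for some $h\in\mathcal H$ and some $A$ with $\omega(A)>0$. Then there is $\delta>0$ such that, for every sufficiently small $\epsilon$ in Condition 1, some $g\in\mathcal H$ satisfies*
$$\mathrm{Err}(\theta_{\epsilon,g})\ge\delta.$$

The complier fraction $\epsilon$ is held fixed as $n\to\infty$, so the Wald estimator is consistent in these populations. The constant $\delta$ does not depend on $\epsilon$.

The idea behind the proof is as follows. When compliers are rare, the likelihood fits the complier density approximately by least squares in $L^2(F_0)$. Consistency requires the fit to have the correct mean, so the residual is orthogonal to $u$. Moving the true density in the direction $u$ therefore does not take it further from the model. Truncating it at zero does not either, because the fitted density is nonnegative. A model that contains the constant density must thus approximate every density reachable by these moves.

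Each truncation leaves a kink, and moves in alternating directions can leave arbitrarily many. This gives the next result, in which dimension means Hausdorff dimension in the bounded Lipschitz metric.

**Theorem 2.** *Assume Condition 1, and suppose that the model is design-consistent. Let $K^*\le\infty$ be the number of nonzero points in the support of $u(Y)$ for $Y\sim F_0$. For every $A$ with $\omega(A)>0$:*

*(i) $\mathcal F_A$ contains the distribution proportional to $|u|\,dF_0$;*

*(ii) $\mathcal F_A$ has dimension at least $K^*-1$.*

A family that, together with its limit points, is covered by countably many Lipschitz images of subsets of $\mathbb R^d$ has dimension at most $d$. For a continuous outcome $K^*=\infty$, so no model that is parametric in this sense is design-consistent.

If $\psi(Y)$ takes $K$ values under $F_0$, then $K^*=K$ unless its mean is one of those values, in which case $K^*=K-1$. Apart from that coincidence, the complier distribution needs all $K-1$ of its degrees of freedom. The bound $K-1$ is attained: for a $K$-valued outcome without covariates, Proposition 1 shows that a Dirichlet prior on the complete table is design-consistent.

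### 4.3 A Specific Bayesian Model

Zhong, Johansson and Zhang (2023) use the model
$$Y(w)=\gamma_{w0}+\gamma_w^\top x+\varepsilon_w,\qquad W(z)=1\{\beta_0+\alpha z+\beta^\top x+e>0\},$$
with $\alpha>0$, jointly normal errors and $\mathrm{Var}(e)=1$. Their prior has a positive density for all identified parameters. The unidentified correlation between $\varepsilon_0$ and $\varepsilon_1$ may be specified in any way.

**Proposition 2.** *Let $\psi(y)=\max\{-R,\min(y,R)\}$ for any $R>0$. Suppose that $\omega$, conditioned on some set $A$ of positive probability, is log-concave, for example a point mass or uniform on a box. Then the conclusion of Theorem 1 holds for this model, under both CRE and ReM.*

The proof uses only Condition 1 and log-concavity of the complier distributions. It therefore also applies to nonparametric log-concave models that satisfy Condition 1 with a standard normal $F_0$.

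## 5 Discussion

Under full compliance, a small imputation model can be protected by randomization. Under non-compliance, a Bayesian model that imposes monotonicity and the exclusion restriction, and satisfies Condition 1, has this protection only if its complier outcome distributions are essentially saturated. Changing the link function or the parametric error family does not remove the requirement, and neither does rerandomization. The two-step estimators of Kline and Walters (2019) are outside the scope of the theorem because they are not posterior means under such a model.

The results are asymptotic and worst-case, so they are compatible with the finite sample gains found by Zhong, Johansson and Zhang (2023). They have three limitations. We have not determined the best $\delta$. We have not settled whether a small model can be consistent over all populations whose complier fraction exceeds a given level. Finally, for unbounded outcomes the results cover every winsorized effect, but not the unwinsorized one.

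## Appendix

### A. Proofs of Lemmas, Theorems and Propositions

Rescale so that $|\psi|\le1$. For every unit law and bounded $g$,
$$\begin{aligned}E[(Z-\pi)W g(x,Y)]&=\pi(1-\pi)E[I\,g(x,Y(1))],\\ E[(\pi-Z)(1-W)g(x,Y)]&=\pi(1-\pi)E[I\,g(x,Y(0))].\end{aligned}\tag{A.1}$$

For a true law $\theta^*$, let
$$\Lambda_n=\log\frac{\prod_i p_{\theta^*}(O_i)}{\int\prod_i p_\theta(O_i)\,d\Pi(\theta)}.$$
Its negative part has expectation at most 1. If $\Pi(V)>0$, Jensen's inequality gives
$$\Lambda_n\le-\log\Pi(V)+\frac1{\Pi(V)}\int_V\sum_i\log\frac{p_{\theta^*}(O_i)}{p_\theta(O_i)}\,d\Pi(\theta).\tag{A.2}$$

Let $\mathbb B$ be the joint law of the observed and complete data when $\theta\sim\Pi$, the units follow $\omega$ and $\theta$, and the $Z_i$ are independent Bernoulli($\pi$). Compare it with the joint law of the actual observed data and a posterior draw of the complete data. The two have the same conditional law given the observed data. Their Kullback–Leibler divergence therefore equals the divergence $H$ of the actual observed-data law from that under $\mathbb B$. The Donsker–Varadhan inequality gives, for bounded $U$,
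$$E\,U\le H+\log E_{\mathbb B}\,e^U.\tag{A.3}$$
We write $\widetilde p$ and $\widetilde\tau$ for the complier fraction and the sample CACE in the posterior draw.

#### Proof of Proposition 1

Fix a sequence with $|n_1-\pi n|\le\sqrt n$. Under CRE, $M$ is asymptotically chi-square (Li, Ding and Rubin, 2018). Hence the acceptance probability given the covariates is bounded away from zero with probability tending to one. It is always at least $2^{-n}$, and a Bernoulli design treats exactly $n_1$ units with probability of order $n^{-1/2}$. The expected divergence of the design from the Bernoulli design is therefore $o(n)$. Also $E\Lambda_n=o(n)$, by (A.2) and the support assumption. Thus $H=o(n)$.

Under $\mathbb B$, given the potential treatments and outcomes, the pairs
$$\zeta_i=\frac{(Z_i-\pi)W_i}{\pi(1-\pi)}-I_i,\qquad \xi_i=\frac{(Z_i-\pi)\psi(Y_i)}{\pi(1-\pi)}-I_i\{\psi(Y_i(1))-\psi(Y_i(0))\}$$
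are independent over $i$, bounded and centered. So $E_{\mathbb B}\exp(\lambda|\sum_i\xi_i|)\le2e^{C\lambda^2n}$, and likewise for $\zeta_i$. Apply (A.3), and let $n\to\infty$ and then $\lambda\downarrow0$. Both averages tend to zero in mean for the posterior draw.

The observed terms in these averages converge in probability to the population intention-to-treat effects. This holds under CRE, and hence under ReM. Therefore $\widetilde\tau$ converges in probability to the population CACE, as does $\tau^{samp}$. Boundedness and Jensen's inequality complete the proof. ∎

**Lemma A1.** *Fix $h$ and $y$. The function $f(t)=h(y)+tu(y)-\kappa_t$ is concave, and where it is negative it is strictly decreasing in $|t|$. For $\sigma=\pm1$, the function $h_s=T_{\sigma s}h$, $s\ge0$, is Lipschitz in $s$, with right derivative*
$$\dot h_s=\sigma\psi+k_s+\nu_s,\qquad \nu_s\ge0,\quad \nu_sh_s=0.\tag{A.4}$$
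*Here $k_s$ does not depend on $y$, and $k_s$ and $\nu_s$ are uniformly bounded.*

#### Proof of Lemma A1

The epigraph of $t\mapsto\kappa_t$ is the convex set $\{(t,\kappa):\int(h+tu-\kappa)_+dF_0\le1\}$. Hence $\kappa_t$ is convex. It is 2-Lipschitz and $\kappa_0=0$. So $f$ is concave with $f(0)\ge0$, which proves the first claim.

Let $d$ be the right derivative of $f(\sigma s)$. It has the form $\sigma\psi(y)+k_s$. Where $f>0$ we have $\dot h_s=d$, and where $f=0$ we have $\dot h_s=d_+$. Where $f<0$ we have $\dot h_s=0>d$. These three cases give (A.4). ∎

#### Proof of Theorem 1

We move the truth along a path from the constant density to $h$, and bound the growth of its divergence from the model. The averaging over sample sizes in Step 4 follows Barron (1987). Positive constants $c$ and $C$ do not depend on $\epsilon$, $s$ or $n$.

**Step 1: The path.** Write $h=T_{t_m}\cdots T_{t_1}1$ and $L=\sum_j|t_j|$. Running through these operations at unit speed gives densities $h_s\in\mathcal H$, $0\le s\le L$, with $h_0=1$ and $h_L=h$. They satisfy (A.4) with a sign $\sigma_s$, and $\int\dot h_s\,dF_0=0$.

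Let $P_s$ and $\tau_s$ be the observed law and the population CACE of $\theta_{\epsilon,h_s}$. Put
$$\Delta=\sup_{0\le s\le L}\mathrm{Err}(\theta_{\epsilon,h_s}).$$
From now on, $E_s$ refers to independent observations from $P_s$, so that assignment is Bernoulli.

Given $(x,Z)$, the density of $(W=0,Y)$ with respect to $F_0$ is $1-\pi\epsilon+\epsilon(\pi-Z)h_s(Y)$. The part of the law on $W=1$ does not depend on $s$. The score for $s$ is therefore
$$\phi_s=\frac{\epsilon(\pi-Z)(1-W)\dot h_s(Y)}{1-\pi\epsilon+\epsilon(\pi-Z)h_s(Y)}=\epsilon(\pi-Z)(1-W)\dot h_s(Y)+O(\epsilon^2),\tag{A.5}$$
uniformly in its arguments. It has mean zero given $(x,Z)$.

For small $\epsilon$, we have $1/2\le dP_s/dP_0\le2$ and $\mathrm{KL}(P_s\|P_0)\le C\epsilon^2$. If $\mathrm{KL}(P_0\|P_\theta)<\epsilon^4$, Pinsker's inequality gives $\int(\log dP_0/dP_\theta)_+dP_0\le2\epsilon^2$, and hence $\mathrm{KL}(P_s\|P_\theta)\le C\epsilon^2$. By Condition 1 and (A.2), $H_n(s)=E_s\Lambda_n$ satisfies
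$$H_n(s)\le Cn\epsilon^2+C_\epsilon,\qquad H_n(0)=o(n),\tag{A.6}$$
where $C_\epsilon$ does not depend on $s$ or $n$.

**Step 2: Use of the error bound.** Define
$$S_n=n^{-1/2}\sum_i(Z_i-\pi)(1,x_i^\top)^\top,\qquad b_n=(1-\|S_n\|/\varrho)_+.$$
We have $\bar x_1-\bar x_0=\frac{n}{n_1n_0}\sum_i(Z_i-\pi)(x_i-\bar x)$. So we can fix $\varrho\in(0,1]$ such that $b_n>0$ implies $|n_1-\pi n|\le\sqrt n$ and $M\le a$, provided that $n$ is large and $S_{xx}$ is near its limit. By the central limit theorem, $E\,b_n\to b_\infty>0$.

Given $n_1$, Bernoulli assignment is CRE. ReM gives each acceptable assignment at least its CRE probability. Since $\tau^{samp}\to\tau_s$ in probability,
$$\limsup_n E_s[b_n|\widehat\tau-\tau_s|]\le\Delta.\tag{A.7}$$

We next control $\widetilde p$. For a never-taker, $\zeta_i=W_i=0$. For the other types, under $\mathbb B$, $\zeta_i$ is bounded and centered and $W_i$ has mean at least $\pi$. Use $e^v\le1+v+v^2$ for $|v|\le1$. For a large constant $C_1$ and all small $|\lambda|$, the conditional mean of $\exp(\lambda\zeta_i-C_1\lambda^2W_i)$ given the unit's type is then at most 1.

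Apply (A.3) to $U=\lambda|\sum_i\zeta_i|-C_1\lambda^2\sum_iW_i$ with $\lambda=\sqrt\epsilon$. This gives
$$\sqrt\epsilon\,E_s\Big|\sum_i\zeta_i\Big|\le H_n(s)+\log2+C_1n\epsilon^2.$$
The observed term in $n^{-1}\sum_i\zeta_i$ converges in mean to $\epsilon$. Hence $\limsup_nE_s|\widetilde p-\epsilon|\le C\epsilon^{3/2}$.

Let $\Gamma_i=I_i\{\psi(Y_i(1))-\psi(Y_i(0))-\tau_s\}$, and let $B_n$ be the posterior mean of $n^{-1}\sum_i\Gamma_i$. Thus $B_n$ is the posterior mean of $\widetilde p(\widetilde\tau-\tau_s)$. Combining the last bound with (A.7),
$$\limsup_nE_s[b_n|B_n|]\le\epsilon\Delta+C\epsilon^{3/2}.\tag{A.8}$$

**Step 3: An inequality for one observation.** Let $\theta$ be any unit law. Write $P=P_s$ and $Q=P_\theta$, with densities $p$ and $q$, and suppose that $D=\mathrm{KL}(P\|Q)<\infty$. Let $\overline\Gamma(O)=E_\theta[\Gamma\mid O]$ and $\mathcal R=\sqrt{\epsilon D}+D$. We claim that
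$$\int\phi_s\log\frac pq\,dP\le\sigma_s\epsilon\pi(1-\pi)\int\overline\Gamma\,dP+C\epsilon\mathcal R.\tag{A.9}$$

First, $\int(\sqrt p-\sqrt q)^2\le D$ and $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$. Using this identity and the one with $p$ and $q$ exchanged, we get for bounded $g$
$$\Big|\int g\,d(P-Q)\Big|\le2\Big\{D\min\Big(\int g^2dP,\int g^2dQ\Big)\Big\}^{1/2}+\|g\|_\infty D.\tag{A.10}$$
Since $P(W=1)\le\epsilon$, (A.1) and (A.10) show that $E[I]$ and $E[I\psi(Y(1))]$ each differ by $O(\mathcal R)$ between $\theta$ and the truth.

Let $\mu=\epsilon h_sF_0$ and $\mu'(\cdot)=\Pr_\theta(I=1,Y(0)\in\cdot)$. The true mean of $\Gamma$ is zero, so
$$\int\overline\Gamma\,dQ=\int\psi\,d(\mu-\mu')+O(\mathcal R).$$
Moreover, $\int\overline\Gamma^2dQ\le16E_\theta[I]\le C(\epsilon+D)$. Another use of (A.10) gives
$$\int\overline\Gamma\,dP=\int\psi\,d(\mu-\mu')+O(\mathcal R).\tag{A.11}$$

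The function $p\log(p/q)-p+q$ is nonnegative and integrates to $D$. By (A.5), (A.1) and Pinsker's inequality,
$$\begin{aligned}\int\phi_s\log\frac pq\,dP&\le\int\phi_s\,d(P-Q)+C\epsilon D\\&\le\epsilon\pi(1-\pi)\int\dot h_s\,d(\mu-\mu')+C\epsilon\mathcal R.\end{aligned}$$

Now insert (A.4). The constant $k_s$ contributes $O(\mathcal R)$ to the last integral, because the masses of $\mu$ and $\mu'$ differ by $O(\mathcal R)$. The term $\nu_s$ contributes
$$\int\nu_s\,d(\mu-\mu')=-\int\nu_s\,d\mu'\le0,$$
because $\nu_sh_s=0$ and $\mu'$ is a nonnegative measure. Together with (A.11), this proves (A.9).

**Step 4: Growth of the divergence.** Let $J_n(s)=n^{-1}E_s[b_n\Lambda_n]$, where $\Lambda_n$ is formed with the true law $P_s$. For fixed $n$, the likelihood ratio of $P_s^n$ to $P_0^n$ is bounded above and below, and is Lipschitz and right differentiable in $s$. By (A.6) and dominated convergence, $J_n$ is Lipschitz and we may take right derivatives under the expectation.

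Let $Q_n$ be the posterior predictive law of $O_n$ given $O_1,\dots,O_{n-1}$. It is the observed law of the posterior average of $\theta$, which is itself a unit law. Put $D_n=\mathrm{KL}(P_s\|Q_n)$. Then
$$\Lambda_n=\Lambda_{n-1}+\log\frac{dP_s}{dQ_n}(O_n),\qquad \sum_{n\le N}E_sD_n=H_N(s).$$

The weight $b_n$ is symmetric in the units and depends only on covariates and assignments. The score $\phi_s(O_n)$ has mean zero given $(x_n,Z_n)$ and the other observations. Therefore
$$J_n'(s)=E_s\Big[b_n\,\phi_s(O_n)\log\frac{dP_s}{dQ_n}(O_n)\Big].$$

Define $b_n^-$ by omitting the $n$th summand from $S_n$, so that $|b_n-b_n^-|\le Cn^{-1/2}$. Since $\int|\log(dP_s/dQ_n)|\,dP_s\le D_n+2$, replacing $b_n$ by $b_n^-$ costs at most $Cn^{-1/2}(1+E_sD_n)$. After this replacement, apply (A.9) with $Q=Q_n$, conditionally on the first $n-1$ observations.

For this choice, $\overline\Gamma(O_n)$ is the posterior mean of $\Gamma_n$ given all $n$ observations. By symmetry, $E_s[b_n\overline\Gamma(O_n)]=E_s[b_nB_n]$. Restoring $b_n$, we obtain
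$$J_n'(s)\le\epsilon E_s[b_n|B_n|]+C\epsilon\big(\sqrt{\epsilon E_sD_n}+E_sD_n\big)+Cn^{-1/2}(1+E_sD_n).$$

Average over $n\le N$ and let $N\to\infty$. By (A.8), the first term has limit superior at most $\epsilon^2\Delta+C\epsilon^{5/2}$. By (A.6) and Jensen's inequality, the second has limit superior at most $C\epsilon^{5/2}$. The third tends to zero by (A.6).

For fixed $\epsilon$, the averaged right-hand side is bounded uniformly in $s$ and $N$. Also $J_n(0)\le\{H_n(0)+1\}/n\to0$. Integrating over $s$ and using Fatou's lemma gives
$$\limsup_N\frac1N\sum_{n\le N}J_n(L)\le C\epsilon^2(\Delta+\sqrt\epsilon).\tag{A.12}$$

**Step 5: A lower bound at the end of the path.** The set $\mathcal F_A$ is weakly closed and omits $hF_0$. So there are continuous functions $g_1,\dots,g_d$, bounded by one, and $\rho>0$, such that every $F\in\mathcal F_A$ satisfies $|\int g_j\,dF-\int g_jh\,dF_0|\ge\rho$ for some $j$.

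Put $g_0=1$ and $e_j(\theta)=E_\theta[I\,1_A(x)\,g_j(Y(0))]$. The true values at $s=L$ are $e_j^*=\epsilon\,\omega(A)\int g_jh\,dF_0$. Comparing the ratios $e_j(\theta)/e_0(\theta)$ and $e_j^*/e_0^*$ shows that
$$\max_{0\le j\le d}|e_j(\theta)-e_j^*|\ge c_1\epsilon$$
for every $\theta$ in the model, where $c_1=\omega(A)\min(\rho/5,1/2)$.

By (A.1), each $e_j(\theta)$ is the expectation of a bounded function of $O$. Let $\widehat e_j$ be its sample mean, and let $\mathcal E_n=\{\max_j|\widehat e_j-e_j^*|\le c_1\epsilon/2\}$. This event has probability tending to one under $P_L^n$. By Hoeffding's inequality, it has probability at most $2e^{-2cn\epsilon^2}$ under every $\theta$ in the model, and hence under the prior mixture. It follows that
$$P_L^n(\mathcal E_n,\ \Lambda_n\le cn\epsilon^2)\le2e^{-cn\epsilon^2}.$$

Thus $\Lambda_n>cn\epsilon^2$ with probability tending to one. Its negative part has mean at most 1, so $\liminf_nJ_n(L)\ge c\,b_\infty\epsilon^2$. Comparison with (A.12) gives
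$$c\,b_\infty\le C(\Delta+\sqrt\epsilon).$$
Hence $\Delta\ge2\delta$ for some fixed $\delta>0$ and all sufficiently small $\epsilon$ in Condition 1. Some $g=h_s$ then has $\mathrm{Err}(\theta_{\epsilon,g})\ge\delta$. ∎

#### Proof of Theorem 2

By Theorem 1, $\mathcal F_A$ contains $hF_0$ for all $h\in\mathcal H$. Regard each $h$ as a function of the real variable $u$, and let $E$ denote expectation under $F_0$, so that $Eu=0$. If $\ell$ is affine and $E(h-\ell)_+=1$, then $(h-\ell)_+=T_th$, where $-t$ is the slope of $\ell$.

(i) Let $w=Eu_+=E|u|/2$. Then $T_{1/w}1=u_+/w$, and $T_{-1/(2w)}(u_+/w)=|u|/E|u|$.

(ii) Take any finite $N$ with $2\le N\le K^*$. Choose distinct nonzero support points $v_1,\dots,v_N$, including both signs. Let $v^-<0<v^+$ be those nearest zero on each side. We first construct a sequence of operations that truncates each $v_j$ for the last time at a different step.

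*Choice of pivots.* Say that a number $r$ *covers* $v_j$ if $v_j$ lies strictly between $0$ and $r$. Choose pivots $r_1<0$, $r_2>0$, $r_3<0,\dots$ with alternating signs. On each side, place one pivot just beyond each $v_j$, working inwards. If one side runs out first, repeat its innermost pivot. Finish with one further pivot $r_m$, equal to $3v^-/4$ or $3v^+/4$ according to its sign.

Each $v_j$ is then covered by some pivot. The index $k(j)$ of the last such pivot is less than $m$, and these indices are distinct.

*Construction.* Start from $h_0=(z_0-u)_+/E(z_0-u)_+$, where $z_0<0$ is close to zero. This has the form $T_{t_0}1$. Put $r_0=\infty$.

We describe step $k$ when $r=r_k<0$; the other case is its mirror image. The induction hypothesis is that $h=h_{k-1}$ is convex and that, for some $z=z_{k-1}\in[v^-/2,0)$, it vanishes on $[z,r_{k-1}]$ and is affine and strictly decreasing on $[r,z]$.

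Consider lines $\ell$ through $(r,h(r))$. The horizontal line has $E(h-\ell)_+<1$. The line through the origin has $E(h-\ell)_+\ge E(h-\ell)=1$. Hence some line $\ell(u)=\lambda(z_k-u)$, with $\lambda>0$ and $z_k\ge0$, has $E(h-\ell)_+=1$. Set $h_k=(h-\ell)_+$.

The function $\ell-h$ is concave. It vanishes at $r$, is affine on $[r,z]$, and equals $\lambda(z_k+|z|)>0$ at $z$. It is therefore negative to the left of $r$, and
$$(\ell-h)_+\le\lambda(z_k+|z|)\min\Big\{1,\frac{(u-r)_+}{v^-/2-r}\Big\}.$$
Let $\vartheta$ be the mean of the minimum. It does not depend on $z$, and $\vartheta<1$ because $v^-$ is a support point. Since $Eh=Eh_k=1$, we have $\lambda z_k=E\ell=E(\ell-h)_+$. Thus
$$z_k\le\frac{\vartheta}{1-\vartheta}\,|z_{k-1}|.$$
If $k<m$, then $r$ covers $v^-$, so $E(\ell-h)_+>0$ and $z_k>0$.

Taking $z_0$ close enough to zero keeps every $z_k$ in $[v^-/2,v^+/2]$. Then $h_k$ is convex, vanishes on $[r_k,z_k]$, and is affine and strictly increasing on $[z_k,r_{k-1}]$. For $k<m$ this interval contains $r_{k+1}$, so the induction continues. At step $k$, the function $h-\ell$ is strictly negative at the points $v_j$ covered by $r_k$, and strictly positive at all the other $v_j$.

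*Perturbation.* Let $t_0,\dots,t_m$ be the step sizes just constructed. Vary the $N$ sizes $t_{k(j)}$ in a small open box. Adjust $t_m$ to keep $\sum_kt_k$ constant, and leave the other sizes fixed. By continuity, the strict signs above persist throughout a small neighborhood $U_j$ of each $v_j$.

Let $d_k\ge0$ be the function added by truncation at step $k$, and let $\kappa^{(k)}$ be the normalizing constant at that step. Then
$$h_m=1+u\sum_kt_k-\sum_k\kappa^{(k)}+\sum_kd_k.$$
On $U_j$, we have $d_k=0$ for $k>k(j)$. The terms with $k<k(j)$ depend only on step sizes before $t_{k(j)}$. The term $d_{k(j)}$ is strictly monotone in $t_{k(j)}$, by Lemma A1.

Choose Lipschitz functions $\chi_j\ge0$, supported in $U_j$, with $E\chi_j=1$. The map
$$(t_{k(j)})_{j\le N}\longmapsto\Big(E\Big[\chi_j\sum_kd_k\Big]\Big)_{j\le N}$$
is continuous. When its coordinates are ordered by $k(j)$, it is triangular with strictly monotone diagonal, and hence injective. By invariance of domain, its image is open in $\mathbb R^N$.

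Taking differences removes the normalizing constants. The vectors $(E[(\chi_j-\chi_N)h_m])_{j<N}$ therefore fill an open subset of $\mathbb R^{N-1}$. The map $F\mapsto(\int(\chi_j-\chi_N)(u)\,dF)_{j<N}$ is Lipschitz in the bounded Lipschitz metric, so it does not increase dimension. Hence $\mathcal F_A$ has dimension at least $N-1$. ∎

#### Proof of Proposition 2

Take $F_0=F_1=N(0,1)$. In the model, set $\beta$ and all outcome coefficients to zero, and let each $\varepsilon_w$ be standard normal and independent of $e$. Let $\beta_0+\alpha=\Phi^{-1}(\epsilon)$. The divergence of the law in Condition 1 from this model law is
$$-(1-\pi)\log\{1-\Phi(\beta_0)\},$$
which tends to zero as $\beta_0\to-\infty$. The log densities are continuous in the parameters and locally bounded by a multiple of $1+y^2$, so the divergence is continuous in the parameters. The prior density is positive, and hence Condition 1 holds.

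Given $x\in A$, the vector $(x,e,\varepsilon_0)$ has a log-concave law. Being a complier is the convex event $-\alpha<\beta_0+\beta^\top x+e\le0$, and $Y(0)$ is an affine function of this vector. Log-concavity is preserved by restriction to convex sets, affine maps and weak limits (Prékopa, 1973; Borell, 1974). Every member of $\mathcal F_A$ is therefore log-concave.

Here $u=\psi$, and $|u|/E|u|\in\mathcal H$ by the proof of Theorem 2(i). The corresponding distribution has a continuous Lebesgue density that vanishes at zero and is positive on both sides. It is not log-concave, so Theorem 1 applies. ∎
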